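\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{hypo}{Condition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mr}{\mathbb{M}}
\newcommand{\K}{\mathcal{K}}

\title{Optimal rounding for differential privacy\\ under finite-precision semantics, in every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small numerical error can destroy the differential privacy of a mechanism that adds noise to an answer in $\R^m$. Gazeau, Miller and Palamidessi proved that rounding the result restores privacy, with a larger parameter. If the error is at most $\delta$ and the sensitivity is $\Delta$, their bound on the increase of $\epsilon$ is at least $\ln(1+m\epsilon\delta/\Delta)$, whatever the rounding. We determine the optimal increase up to a constant factor. For every norm, and for answers stored in $2^{O(m)}$ bits, there is a deterministic rounding that moves the result by at most $\rho$ and increases $\epsilon$ by $O(m\delta/\rho+\epsilon\delta/\Delta)$. When $\rho$ is a fixed fraction of the size of the Laplacian noise, the cost of finite precision is therefore independent of the dimension. For $\epsilon\le m$ we also remove the Lipschitz assumption on the noise. We prove a matching lower bound, valid even for randomized roundings. Finally, we give bounds with small explicit constants for the Laplacian noises of the $L_1$, $L_2$ and $L_\infty$ norms.
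\end{abstract}

\section{Introduction}

Numerical analysis bounds the distance between a computed value and an exact one. Differential privacy \cite{DMNS} requires something else: a bound on the ratio between the probabilities of each output on two adjacent databases. The first kind of bound does not imply the second, since the last digits of a computed value may identify the input.

Gazeau, Miller and Palamidessi \cite{GMP} connected the two by rounding. Consider an $\epsilon$-differentially private mechanism that adds noise to a query with values in $\R^m$ and sensitivity $\Delta$. Assume that the logarithm of the density of the noise is $(\epsilon/\Delta)$-Lipschitz, and that the implementation has error at most $\delta$. Their main theorem states that, after rounding to cells of diameter at most $L$, the implementation is $\epsilon'$-differentially private with
\begin{equation}\label{old}
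\epsilon'=\epsilon+\ln\bigl(1+R\,e^{\epsilon(L+\delta)/\Delta}\bigr).
\end{equation}
Here $R$ is the largest ratio, over the cells, between the volume within distance $\delta$ of the boundary and the volume of the rest of the cell.

This bound deteriorates with the dimension. The $\delta$-neighborhood of a cell contains a copy of the cell dilated by $1+\delta/L$, so $R\ge m\delta/L$. Small cells make $R$ large, and large cells make the exponential large. Minimizing over $L$ shows that, for every rounding, the value in \eqref{old} is at least
\begin{equation}\label{barrier}
\epsilon+\ln\bigl(1+e\,m\,\epsilon\delta/\Delta\bigr).
\end{equation}

\begin{example}\label{ex}\rm
We release $m=10^6$ statistics by the standard Laplacian mechanism, with $\epsilon=\Delta=1$ and an error $\delta=10^{-6}$ in the $L_1$ norm. By \eqref{barrier}, the bound \eqref{old} exceeds $2.3$ for every rounding. Suppose that we accept a rounding error of half the mean norm of the noise. With the usual rounding of each coordinate, the privacy parameter can really reach $3$. With another rounding of the same accuracy, it stays below $1.001$. Both facts are proved in Section~\ref{sec:l1}.
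\end{example}

In this paper we find the best guarantee that a rounding can give. Let $\rho$ be the largest distance by which the rounding may move the result, and let $n$ be the number of bits in which the true answer is stored. Our main result, Theorem~\ref{main}, provides for every norm a deterministic rounding with
\begin{equation}\label{new}
\epsilon'=\epsilon+C\,n^{1/m}\,\delta\Bigl(\frac m\rho+\frac\epsilon\Delta\Bigr),
\end{equation}
as long as the added term is at most $m$. The constant $C$ is universal. The factor $n^{1/m}$ is bounded when $n=2^{O(m)}$, and for 64-bit coordinates it is below $2$ as soon as $m\ge10$. This improves \eqref{old} in three ways.
\begin{itemize}
\item The Laplacian noise has mean norm $m\Delta/\epsilon$. If $\rho$ is a fixed fraction of this value, then $\epsilon'=\epsilon(1+O(\delta/\Delta))$. The factor $m$ of \eqref{barrier} has disappeared.
\item For $\epsilon\le m$, the noise only has to be differentially private in the exact semantics. This includes the staircase noise \cite{GV}, to which \eqref{old} does not apply.
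\item Both terms $m\delta/\rho$ and $\epsilon\delta/\Delta$ are necessary, in every norm (Theorem~\ref{lower}).
\end{itemize}
Theorem~\ref{main} is an existence result. Its constant is very large, and evaluating its rounding involves $2^{O(m)}$ comparisons. For the usual norms we give separate bounds with small constants, losing a factor $\ln m$ in the case of $L_1$.

\subsection{Related work}

Mironov \cite{Mironov} analyzed a rounding of the one-dimensional Laplacian in floating-point arithmetic. Dodis et al.\ \cite{DLMV} used a coarse rounding of the same noise to tolerate imperfect random bits. Much of the later work replaces the sampler by a discrete or an exact one \cite{BV,CKS,Haney,KP}. This can avoid any loss of privacy, but it requires control of the sampler and of its random bits. As in \cite{GMP}, we only assume a bound on the error.

The closest result under that assumption is due to Lin et al.\ \cite{ASAP} (see also \cite{Purify}). If the error is at most $\delta$ in the $L_1$ norm, they add fresh Laplacian noise of scale $2\delta/\eta$ to each coordinate and obtain $(\epsilon+\eta)$-differential privacy. Thus $\eta=2m\delta/\rho$, where $\rho$ is the mean displacement. Their method is efficient and applies to any mechanism. However, its analysis takes the second noise to be exact, so it needs a trusted sampler to repair an inexact one. For $\rho\le m\Delta/\epsilon$ we reach the same order with no additional randomness, with a displacement bounded in the worst case, and in every norm.

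Our construction starts from the random partitions of Miller, Peng and Xu \cite{MPX}, which are Voronoi diagrams with exponentially distributed shifts. Truncated exponential laws were used for a similar purpose by Bartal \cite{Bartal}, and the local lemma was applied to such partitions by Gupta, Krauthgamer and Lee \cite{GKL}. These works show that a given point is unlikely to lie near a boundary. The tilings of Kindler et al.\ \cite{KORW} have a small Euclidean surface area. The partitions of Ghentiyala et al.\ \cite{GKKM}, designed to save random bits in private mechanisms, exist in every norm and limit the number of cells that meet a ball. We need a different property. In one fixed partition, \emph{every} cell must have a light boundary under \emph{every} output distribution, although the densities may vary by a factor $e^{\Theta(m)}$ inside a cell. We obtain it by merging exponentially many random pieces into each cell.

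\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:exact} states the assumptions on the exact mechanism. Section~\ref{sec:error} describes the implementation and gives the main theorem and the lower bound. Sections~\ref{sec:convex} and~\ref{sec:l1} treat the usual Laplacian noises, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Distances and geometrical notation}

We fix an arbitrary norm $\|\cdot\|$ on $\R^m$. We write $B(x,t)$ for its closed balls and $\lambda$ for the Lebesgue measure. For a Borel set $S$, let
\[
S^{+\delta}=\{x\mid B(x,\delta)\cap S\neq\emptyset\},\qquad
S^{-\delta}=\{x\mid B(x,\delta)\subseteq S\}.
\]
Both sets are Lebesgue measurable. A \emph{$t$-net} is a maximal subset of $\R^m$ whose points are at distance at least $t$ from one another. Every point of $\R^m$ is at distance less than $t$ from a $t$-net. By comparing volumes,
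\begin{equation}\label{packing}
\text{a ball of radius $u$ contains at most $(1+2u/t)^m$ points at mutual distances $\ge t$.}
\end{equation}

\subsection{Probability theory}

We use two standard results. In both, we are given a family of independent random variables, and two objects \emph{overlap} if they depend on a common variable. Each object overlaps itself.

\begin{theorem}[{\cite[Theorem 2.1]{Janson}}]\label{janson}
Let $\xi_1,\dots,\xi_N$ be functions of the variables, each with values in an interval of length $\ell$ and each overlapping at most $d$ of them. Then, for $t>0$,
\[
P\Bigl[\sum\xi_i\ge\E\sum\xi_i+t\Bigr]\le\exp\Bigl(-\frac{2t^2}{dN\ell^2}\Bigr).
\]
\end{theorem}

\begin{theorem}[Lov\'asz local lemma, see \cite{AS}]\label{lll}
Assume that each variable takes finitely many values. Consider countably many events, each depending on finitely many variables, having probability at most $q$ and overlapping at most $d$ of the events. If $eqd\le1$, then some assignment of the variables avoids all the events.
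\end{theorem}

The countable version follows from the usual finite one, because a product of finite sets is compact.

\section{Differential privacy in the exact semantics}\label{sec:exact}

We write $D_1\sim D_2$ when two databases are adjacent.

\begin{definition}
A mechanism $\mathcal A$ is $\epsilon$-differentially private if $P[\mathcal A(D_1)\in S]\le e^\epsilon P[\mathcal A(D_2)\in S]$ for all $D_1\sim D_2$ and all measurable $S$.
\end{definition}

As in \cite{GMP}, $f'$ denotes the query as it is actually computed, and $\Delta$ bounds $\|f'(D_1)-f'(D_2)\|$ for $D_1\sim D_2$. The vector $f'(D)$ is stored in $n\ge1$ bits, so it belongs to a fixed set of at most $2^n$ points. Given an exact noise $X$, the exact mechanism is the following.

\begin{mechanism}
$\mathcal A(D)=f'(D)+X$. We denote its distribution by $\mu_D$.
\end{mechanism}

Our first condition says only that this mechanism is $\epsilon$-differentially private for all queries of sensitivity $\Delta$.

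\begin{hypo}\label{weak}
$P[X\in S]\le e^\epsilon P[X+v\in S]$ for all measurable $S$ and all $\|v\|\le\Delta$.
\end{hypo}

Averaging over $v$ shows that $X$ has a density $p$. We take $p(x)$ to be the upper limit of its averages over small balls around $x$. Then $p(x)\le e^\epsilon p(x')$ whenever $\|x-x'\|\le\Delta$, and in particular $p$ is finite and positive everywhere. The assumption made in \cite{GMP} amounts to the following stronger condition.

\begin{hypo}\label{lip}
$X$ has a density with $p(x)\le e^{\epsilon\|x-x'\|/\Delta}p(x')$ for all $x,x'$.
\end{hypo}

It holds for the \emph{Laplacian noise} of the norm, whose density is proportional to $e^{-\epsilon\|x\|/\Delta}$.

\section{Error due to the implementation}\label{sec:error}

\subsection{The error model}

Let $\mathcal A'(D)$ be the value computed in place of $\mathcal A(D)$. Its error has to be controlled only in a safe region $\Mr\subseteq\R^m$.

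\begin{hypo}\label{err}
For each $D$, the variables $\mathcal A(D)$ and $\mathcal A'(D)$ can be coupled so that, almost surely, either $\|\mathcal A'(D)-\mathcal A(D)\|\le\delta$ or both values are outside $\Mr$.
\end{hypo}

This is the property that \cite{GMP} derives from its assumptions on the uniform generator and on the noise function, with $\delta$ equal to the quantity $\delta_t$ of that paper. There $\mathcal A'(D)=f'(D)+X'$ for a single computed noise $X'$. We also allow the error to depend on $D$, as it does when the addition itself is inexact.

\subsection{Rounding the answer}

A \emph{rounding of radius $\rho$} is a Borel map $r:\R^m\to\R^m$ with countable range such that $\|r(x)-x\|\le\rho$ for all $x$. Its \emph{cells} are the sets $r^{-1}(y)$. The released value is either a rounded result or the exception $\infty$.

\begin{mechanism}
$\K'(D)=r(\mathcal A'(D))$ if the cell containing $\mathcal A'(D)$ is included in $\Mr$, and $\K'(D)=\infty$ otherwise. We define $\K(D)$ in the same way from $\mathcal A(D)$.
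\end{mechanism}

\begin{definition}
A rounding is $(\delta,\eta)$-stable for a measure $\mu$ if $\mu(S^{+\delta})\le e^\eta\mu(S^{-\delta})$ for every cell $S$.
\end{definition}

The next lemma isolates the first step of the argument of \cite{GMP}.

\begin{lemma}\label{transfer}
Assume Condition~\ref{err}, and let $r$ be $(\delta,\eta)$-stable for every $\mu_D$. Then each output has the same probability under $\K'(D)$ and under $\K(D)$, up to a factor $e^{\eta}$. If $\mathcal A$ is $\epsilon$-differentially private, then $\K'$ is $(\epsilon+\eta)$-differentially private.
\end{lemma}

\begin{proof}
When both values are outside $\Mr$, replacing $\mathcal A'(D)$ by $\mathcal A(D)$ does not change the output. We may thus assume that the error is always at most $\delta$. For each cell $S$, both $P[\mathcal A'(D)\in S]$ and $\mu_D(S)$ then lie between $\mu_D(S^{-\delta})$ and $\mu_D(S^{+\delta})$. Moreover, for $D_1\sim D_2$,
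\[
P[\mathcal A'(D_1)\in S]\le\mu_{D_1}(S^{+\delta})\le e^\epsilon\mu_{D_2}(S^{+\delta})\le e^{\epsilon+\eta}\mu_{D_2}(S^{-\delta})\le e^{\epsilon+\eta}P[\mathcal A'(D_2)\in S].
\]
Every output, including $\infty$, corresponds to a countable union of cells. Both claims follow by summation.
\end{proof}

The bound \eqref{old} follows by replacing the density with its extreme values around each cell. This is the step that we must avoid.

\subsection{Optimal roundings}

The following geometric theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{geom}
There is a universal constant $C_0$ with the following property. Let $\rho,\delta>0$ and $n\ge1$. Let $\mathcal F$ be a family of at most $2^n$ measures on $\R^m$, each with a positive density $p$ such that
\[
p(x)\le e^m p(x')\qquad\text{whenever }\|x-x'\|\le2\rho .
\]
Put $\eta_0=C_0n^{1/m}m\delta/\rho$. If $\eta_0\le m$, then some rounding of radius $\rho$ is $(\delta,\eta_0)$-stable for every measure of $\mathcal F$.
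\end{theorem}

Our proof gives $C_0=5\cdot10^{11}$, a value that we have not tried to optimize. We now state the main theorem, with $C=4C_0$.

\begin{theorem}\label{main}
Assume either Condition~\ref{weak} with $\epsilon\le m$, or Condition~\ref{lip}. Let $\rho,\delta>0$ be such that
\[
\eta=C\,n^{1/m}\,\delta\Bigl(\frac m\rho+\frac\epsilon\Delta\Bigr)\le m .
\]
Then there is a rounding of radius $\rho$ for which $\K'$ is $(\epsilon+\eta)$-differentially private, for every implementation that satisfies Condition~\ref{err}.
\end{theorem}

\begin{proof}
Let $\rho'=\min(\rho,\,m\Delta/(4\epsilon))$ and $\|x-x'\|\le2\rho'$. Under Condition~\ref{lip} we have $p(x)\le e^{m/2}p(x')$. Under Condition~\ref{weak} with $\epsilon\le m$ we have $2\rho'\le\lfloor m/\epsilon\rfloor\Delta$, and cutting the segment from $x$ to $x'$ into $\lfloor m/\epsilon\rfloor$ equal parts gives $p(x)\le e^mp(x')$. The measures $\mu_D$ are among $2^n$ fixed translates of the distribution of $X$. Since $C_0n^{1/m}m\delta/\rho'\le\eta\le m$, Theorem~\ref{geom} applies to these translates with radius $\rho'$. We conclude by Lemma~\ref{transfer}.
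\end{proof}

The rounding depends on the norm, the exact noise, the number format and the numerical parameters. It depends neither on the database nor on the errors, and it may be public.

\begin{remark}\rm
Lemma~\ref{transfer} and Theorem~\ref{geom} do not use additivity. They apply to any mechanism with at most $2^n$ output distributions whose densities are regular in the sense of Theorem~\ref{geom}. They also control other measures of leakage. For instance, since each output probability changes by a factor of at most $e^\eta$, the min-entropy leakage \cite{Smith} changes by at most $\eta/\ln2$ bits.
\end{remark}

The next theorem, proved in Appendix~\ref{app:lower}, shows that no better order can be deduced from Condition~\ref{err}, even when $n=1$. A \emph{randomized} rounding of radius $\rho$ draws $r(x)$ from a fixed countable set, always within distance $\rho$ of $x$.

\begin{theorem}\label{lower}
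Let $X$ be the Laplacian noise of any norm, let $\Mr=\R^m$, and let $D_1\sim D_2$ satisfy $\|f'(D_1)-f'(D_2)\|=\Delta$. Fix a rounding of radius $\rho$, and put
\[
\Lambda=\frac13\Bigl(m\ln\Bigl(1+\frac\delta\rho\Bigr)+\frac{\epsilon\delta}\Delta\Bigr).
\]
\begin{enumerate}
\item If $\K'$ is $\epsilon'$-differentially private for every implementation satisfying Condition~\ref{err}, then $\epsilon'\ge\epsilon+\Lambda$. This holds even if the rounding is randomized.
\item If the rounding is deterministic and this is required only for the implementations of the form $f'(D)+X'$, then $\epsilon'\ge\epsilon+(1-e^{-\epsilon})\Lambda$.
\end{enumerate}
\end{theorem}

For $\delta\le\rho$, the value $\Lambda$ is of order $\delta(m/\rho+\epsilon/\Delta)$. By the second item, Theorem~\ref{main} is also optimal in the narrower model of \cite{GMP} when $\epsilon$ is bounded away from zero. The proof shows that truncating to a ball $\Mr=B(0,N)$ changes these lower bounds only by a term that vanishes as $N\to\infty$.

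\section{Application to the Laplacian noise in $L_2$ and $L_\infty$}\label{sec:convex}

In this section and the next we assume Condition~\ref{lip}. For the usual norms, stability can then be obtained from a homothety. The resulting roundings do not depend on the noise or on $n$.

\begin{lemma}\label{contract}
Let $r$ have radius $\rho$, and let $0<\theta<1$. Assume that, for each cell $S=r^{-1}(y)$, the map $h(x)=y+(1-\theta)(x-y)$ sends $S^{+\delta}$ into $S^{-\delta}$, up to a null set. Then $r$ is $(\delta,\eta)$-stable for every $\mu_D$, with
\[
\eta=m\ln\frac1{1-\theta}+\frac{\epsilon\,\theta(\rho+\delta)}\Delta .
\]
\end{lemma}

\begin{proof}
The map $h$ multiplies volumes by $(1-\theta)^m$ and moves the points of $S^{+\delta}$ by at most $\theta(\rho+\delta)$. Hence $\mu_D(S^{-\delta})\ge\mu_D(h(S^{+\delta}))\ge e^{-\eta}\mu_D(S^{+\delta})$.
\end{proof}

\paragraph{Convex cells}
Assume that each cell $S=r^{-1}(y)$ is convex, apart from the assignment of its boundary, and contains the open ball of center $y$ and radius $b>\delta$. Take $y$ as the origin. By convexity, $S^{+\delta}\subseteq(1+\delta/b)\overline S$ and $S^{-\delta}\supseteq(1-\delta/b)\operatorname{int}S$. Lemma~\ref{contract} applies with $\theta=2\delta/(b+\delta)$. Since $(\rho+\delta)/(b+\delta)\le\rho/b$, Lemma~\ref{transfer} gives
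\begin{equation}\label{convex}
\epsilon'=\epsilon+m\ln\frac{b+\delta}{b-\delta}+\frac{2\rho}{b}\,\frac{\epsilon\delta}\Delta .
\end{equation}

\paragraph{The line and the plane}
For the two cases studied in \cite{GMP}, intervals of length $L$ and Euclidean squares of side $L$, we obtain respectively
\[
\epsilon'=\epsilon+\ln\frac{L+2\delta}{L-2\delta}+\frac{2\epsilon\delta}\Delta
\qquad\text{and}\qquad
\epsilon'=\epsilon+2\ln\frac{L+2\delta}{L-2\delta}+\frac{2\sqrt2\,\epsilon\delta}\Delta .
\]
Unlike \eqref{old}, these bounds keep improving as the rounding gets coarser.

\paragraph{Higher dimensions}
In the $L_\infty$ norm, cubes give \eqref{convex} with $b=\rho$. In the $L_2$ norm, the Voronoi cells of a $\rho$-net are convex and give \eqref{convex} with $b=\rho/2$. For $\delta\le b/2$, both bounds match Theorem~\ref{lower} up to a constant factor. The argument does not extend to general norms, whose Voronoi cells need not be convex.

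\section{Application to the Laplacian noise in $L_1$}\label{sec:l1}

We now take the $L_1$ norm, whose Laplacian noise has independent coordinates. We assume $m\ge3$.

\paragraph{Rounding each coordinate}
A grid of step $s>2\delta$ has radius $\rho=ms/2$. Let $f'(D_1)=0$ and $f'(D_2)=(-\Delta,0,\dots,0)$, and let $S$ be a cell in the positive orthant. Then $\mu_{D_1}(S)=e^\epsilon\mu_{D_2}(S)$. On $S$ the density is a product of exponentials, so the convexity of $\sinh$ on $\R^+$ gives $\mu_{D_2}(S^{-\delta})\le(1-2\delta/s)^m\mu_{D_2}(S)$. An implementation that is exact on $D_1$, and pushes $S\setminus S^{-\delta}$ out of $S$ on $D_2$, therefore has $\epsilon'\ge\epsilon+m^2\delta/\rho$.

\paragraph{A better rounding}
Let $\sigma=1/\ln m$ and $q=1+\sigma$, so that $\|x\|_q\le\|x\|_1\le e\|x\|_q$. Let $\rho'=\rho/e$. We round to the nearest point of a $\rho'$-net, where both the net and the distance are those of $L_q$. This rounding has radius $\rho$ in $L_1$.

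\begin{theorem}\label{l1}
Assume Conditions~\ref{lip} and~\ref{err} in the $L_1$ norm, and let $\theta=8e\,\delta\ln m/\rho<1$. With this rounding, $\K'$ is $\epsilon'$-differentially private for
\[
\epsilon'=\epsilon+m\ln\frac1{1-\theta}+\frac{\epsilon\,\theta(\rho+\delta)}\Delta .
\]
\end{theorem}

\begin{proof}
For $1<q\le2$, the uniform convexity inequality of \cite{BCL} gives
\[
\|(1-\theta)u+\theta v\|_q^2\le(1-\theta)\|u\|_q^2+\theta\|v\|_q^2-(q-1)\theta(1-\theta)\|u-v\|_q^2 .
\]
Take the net point of a cell $S$ as the origin. Let $x\in S$, let $x'=(1-\theta)x$, and let $w$ be another net point. We apply the inequality to $u=x-w/(1-\theta)$ and $v=x$, and multiply it by $1-\theta$. Since $\|x-w\|_q\ge\|x\|_q$ and $\|w\|_q\ge\rho'$, we get
\[
\|x'-w\|_q^2\ge\|x'\|_q^2+\sigma\theta\rho'^2>\bigl(\|x'\|_q+\sigma\theta\rho'/2\bigr)^2,
\]
where the last step uses $\|x'\|_q\le(1-\theta)\rho'$. As $\sigma\theta\rho'/2=4\delta$, every point within $L_q$-distance $2\delta$ of $x'$ belongs to $S$. The same then holds for the $L_1$ distance, and so $(1-\theta)S^{+\delta}\subseteq S^{-\delta}$. We conclude by Lemmas~\ref{contract} and~\ref{transfer}.
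\end{proof}

In Example~\ref{ex} we have $\rho=5\cdot10^5$. The grid can lose $m^2\delta/\rho=2$. In Theorem~\ref{l1} we have $\theta<6.1\cdot10^{-10}$, which gives $\epsilon'<1.001$.

\section{Conclusion and future work}\label{sec:concl}

When only a bound $\delta$ on the numerical error is known, and answers are stored in $2^{O(m)}$ bits, the least privacy cost of a rounding of radius $\rho$ is of order $\delta(m/\rho+\epsilon/\Delta)$. This order is the same in all norms, and a deterministic rounding attains it. Several questions remain.
\begin{itemize}
\item Under Condition~\ref{lip}, does every norm admit a single optimal rounding for all noises, as $L_2$ and $L_\infty$ do? This would remove the factor $n^{1/m}$.
\item Can the guarantee of Theorem~\ref{geom}, for every cell and every measure, be obtained with a small constant and a fast algorithm?
\item What is the optimal cost for small $\epsilon$ when the error does not depend on the database? Our two bounds differ there by a factor of order $\epsilon$.
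\end{itemize}

\appendix

\section{Proof of Theorem~\ref{geom}}\label{app:main}

We first cut the space into small random pieces, each of which is stable in expectation. We then bound the boundary of a piece deterministically, in proportion to $\delta$. This lets us apply a concentration inequality to unions of many pieces, however small $\delta$ is.

\paragraph{Reduction to a polyhedral norm}
Let $\Phi$ be a maximal symmetric set of linear forms of dual norm $1$ at mutual dual distances at least $1/2$. By \eqref{packing} it has at most $5^m$ elements. Every form of dual norm $1$ is within $1/2$ of $\Phi$, so the norm $|x|=\max_{\varphi\in\Phi}\varphi(x)$ satisfies
\[
\|x\|/2\le|x|\le\|x\|.
\]
Passing to this norm enlarges $S^{+\delta}$ and shrinks $S^{-\delta}$. It is therefore enough to find a $(\delta,\eta_0)$-stable rounding of radius $\rho/2$ for $|\cdot|$. From now on all balls, nets and neighborhoods refer to $|\cdot|$. Each density varies by a factor of at most $e^m$ on each ball of radius $\rho/2$.

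Put $T=10^{10}n^{1/m}$. We rescale the space so that $\rho/2=T+6$, and normalize $\lambda$ so that $\lambda(B(0,1))=1$. With $C_0=5\cdot10^{11}$ we have $24\rho\le C_0n^{1/m}$, and hence
\begin{equation}\label{scale}
24m\delta\le\eta_0\le m .
\end{equation}
In particular $\delta\le1/4$. We write $\kappa=e^{12m\delta}-1$.

\paragraph{The random pieces}
Let $Z$ be a $4$-net, with a fixed enumeration. Let $J=\lfloor1/(4\delta)\rfloor$ and $\omega=e^{-12m\delta}$. We give the points $z\in Z$ independent shifts $s_z\in[0,1]$, with
\[
P[s_z=4\delta j]\ \text{proportional to}\ \omega^j,\qquad j=0,\dots,J .
\]
The \emph{score} of $z$ at $x$ is $|x-z|-s_z$. The point with the least score wins $x$, ties being decided by the enumeration. The \emph{piece} $Q_z$ is the set won by $z$. The pieces form a Borel partition of $\R^m$.

Let $W_z(s)$ be the set that $z$ would win with shift $s$, the other shifts being unchanged. Since the scores are $1$-Lipschitz in $x$,
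\begin{equation}\label{sandwich}
W_z(s_z-2\delta)\subseteq Q_z^{-\delta}\subseteq Q_z^{+\delta}\subseteq W_z(s_z+2\delta).
\end{equation}
We also have, whatever the other shifts,
\begin{equation}\label{balls}
B(z,1)\subseteq W_z(s)\subseteq B\bigl(z,4+\max(s,0)\bigr)\subseteq B(z,6)\qquad\text{for }-\tfrac12\le s\le\tfrac32 .
\end{equation}
Indeed, on $B(z,1)$ the score of $z$ is at most $3/2$ and the other scores are at least $2$. If $|x-z|>4+\max(s,0)$, then the score of $z$ exceeds $4$, while another point of the net has a score below $4$.

In particular $Q_z\subseteq B(z,5)$. On $B(z,6)$ the score of $z$ is at most $6$, and the score of any $z'$ with $|z-z'|>14$ exceeds $7$. So membership in $Q_z$ is decided, on $B(z,6)$, by the points of $Z\cap B(z,14)$, and $Q_z$ depends only on their shifts. By \eqref{packing} there are at most $8^m$ such points.

\paragraph{Each piece is stable in expectation}
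For $\mu\in\mathcal F$ put
\[
U_z=\mu\bigl(Q_z^{+\delta}\setminus Q_z^{-\delta}\bigr),\qquad V_z=\mu\bigl(Q_z^{-\delta}\bigr).
\]
We claim that
\begin{equation}\label{mean}
\E U_z\le\kappa\,\E V_z .
\end{equation}
Fix all shifts except $s_z$, and let $g_j=\mu(W_z(4\delta j-2\delta))$ for $0\le j\le J+1$. By \eqref{balls} and the regularity of the density, $g_{J+1}\le(6e)^mg_0\le e^{3m}g_0$. Since $4\delta(J+1)\ge1$, we have $\omega^{J+1}\le e^{-3m}$, so $\omega^{J+1}g_{J+1}\le g_0$. Therefore
\[
\sum_{j=0}^J\omega^jg_{j+1}=\omega^{-1}\sum_{j=1}^{J+1}\omega^jg_j\le\omega^{-1}\sum_{j=0}^J\omega^jg_j .
\]
When $s_z=4\delta j$, the inclusions \eqref{sandwich} give $U_z+V_z\le g_{j+1}$ and $V_z\ge g_j$. Thus $\E(U_z+V_z)\le\omega^{-1}\E V_z$, which is \eqref{mean}.

\paragraph{A deterministic bound on the boundary}
We claim that, for all values of the shifts,
\begin{equation}\label{worst}
\lambda\bigl(Q_z^{+\delta}\setminus Q_z^{-\delta}\bigr)\le1200^m\,m\delta\le1200^m\kappa .
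\end{equation}
The score of $z$ minus the score of $z'$ equals
\[
\max_{\varphi\in\Phi}\ \min_{\varphi'\in\Phi}\ \bigl(\varphi(x-z)-s_z-\varphi'(x-z')+s_{z'}\bigr).
\]
Its sign is determined by the signs of the affine functions in parentheses. As $z'$ ranges over $Z\cap B(z,14)$, there are at most $8^m\cdot25^m=200^m$ such functions. Let $\mathcal H$ be the set of hyperplanes on which the nonconstant ones vanish.

Let $x\in Q_z^{+\delta}\setminus Q_z^{-\delta}$. The ball $B(x,\delta)$ lies in $B(z,6)$ and meets both $Q_z$ and its complement. One of the signs is therefore not constant on this ball, so $x$ is within distance $\delta$ of a hyperplane of $\mathcal H$.

The points within distance $\delta$ of a hyperplane form a slab $\{x\mid c-\delta\le\psi(x-z)\le c+\delta\}$, where $\psi$ has dual norm $1$. Let $F$ be the density of $\psi(x-z)$ when $x$ is uniform in $B(z,6)$. By symmetry and the Brunn--Minkowski inequality, $F$ is maximal at $0$. The ball contains two cones over its central section, with apexes at the levels $\pm6$, so $12F(0)/m\le1$. Hence the slab meets $B(z,6)$ in a volume of at most $2\delta(m/12)6^m$. Summing over $\mathcal H$ proves \eqref{worst}.

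\paragraph{Merging the pieces}
Let $Y$ be a $T$-net. We assign each $z\in Z$ to a nearest point of $Y$, and denote by $Z_y$ the set assigned to $y$. The cells of our rounding are
\[
S_y=\bigcup_{z\in Z_y}Q_z,\qquad\text{with } r=y\text{ on }S_y .
\]
For $z\in Z_y$ we have $B(z,6)\subseteq B(y,T+6)$, so the radius is at most $\rho/2$. The set $Z_y$ contains every $z\in Z$ with $|z-y|<T/2$. The balls $B(z,4)$ with $z\in Z_y$ thus cover $B(y,T/4)$, and the number $N$ of elements of $Z_y$ satisfies $N\ge(T/16)^m$.

Fix $y$ and $\mu\in\mathcal F$. On $B(y,T+6)$ the density of $\mu$ lies between $p_0$ and $e^mp_0$, for some $p_0>0$. By \eqref{sandwich}, \eqref{balls} and \eqref{worst}, for $z\in Z_y$,
\[
p_0\le V_z\le(6e)^mp_0,\qquad 0\le U_z\le(1200e)^m\kappa\,p_0 .
\]
Let $\xi_z=(U_z/\kappa-2V_z)/p_0$. This variable takes its values in an interval of length $(1200e)^m+2(6e)^m\le3300^m$, and \eqref{mean} gives $\E\xi_z\le-\E V_z/p_0\le-1$. Two variables $\xi_z$ and $\xi_{z'}$ overlap only if $|z-z'|\le28$, so each overlaps at most $15^m$ of them. Theorem~\ref{janson} with $t=N$ yields
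\[
P\Bigl[\sum_{z\in Z_y}\xi_z>0\Bigr]\le\exp\Bigl(-\frac{2N}{(15\cdot3300^2)^m}\Bigr)\le\exp(-2\cdot3^mn),
\]
because $10^{10}/16\ge3\cdot15\cdot3300^2$.

\paragraph{All cells at once}
Let $E_y$ be the event that this sum is positive for some $\mu\in\mathcal F$. Its probability is at most $2^n\exp(-2\cdot3^mn)\le\exp(-3^m)$. It depends only on the shifts in $B(y,T+14)$. Hence $E_y$ and $E_{y'}$ overlap only if $|y-y'|\le3T$, and each event overlaps at most $7^m$ events. We have $e\cdot7^m\exp(-3^m)\le1$ for all $m\ge1$. By Theorem~\ref{lll}, some choice of the shifts avoids every $E_y$.

For this choice, $\sum_{z\in Z_y}U_z\le2\kappa\sum_{z\in Z_y}V_z$ for all $y$ and all $\mu\in\mathcal F$. The set $S_y^{+\delta}$ is the union of the sets $Q_z^{+\delta}$, and $S_y^{-\delta}$ contains the disjoint sets $Q_z^{-\delta}$. Consequently
\[
\mu(S_y^{+\delta})\le\sum_{z\in Z_y}(U_z+V_z)\le(1+2\kappa)\sum_{z\in Z_y}V_z\le(1+2\kappa)\,\mu(S_y^{-\delta}).
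\]
Finally $1+2\kappa\le(1+\kappa)^2=e^{24m\delta}\le e^{\eta_0}$ by \eqref{scale}. \qed

\section{Proof of Theorem~\ref{lower}}\label{app:lower}

Write $a=\epsilon/\Delta$. After a translation, $f'(D_1)=0$ and $f'(D_2)=-\Delta u$ with $\|u\|=1$. Let $p_1$ and $p_2$ be the densities of $\mathcal A(D_1)$ and $\mathcal A(D_2)$.

\paragraph{Choice of an output}
For each $w$, the function $t\mapsto\|tu+w\|-t$ is nonincreasing and bounded below on $\R^+$. It is also $1$-Lipschitz in $w$, so it converges as $t\to\infty$, uniformly on bounded sets of $w$. Hence, for each fixed $s\ge0$,
\begin{equation}\label{far}
\|x+su\|-\|x\|=s+o(1)\qquad\text{uniformly for }x\in B(tu,3\rho),
\end{equation}
where $o(1)$ refers to $t\to\infty$. Since the outputs are countable, there is an output $y\in B(tu,2\rho)$ such that $k(x)=P[r(x)=y]$ has a positive integral. The function $k$ vanishes outside $B(y,\rho)\subseteq B(tu,3\rho)$. Put $P_i=\int p_ik$. By \eqref{far}, $P_1=e^{\epsilon+o(1)}P_2$.

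\paragraph{Choice of an error}
We consider two maps that move each point by at most $\delta$. The first is $G(x)=y+(1+\delta/\rho)(x-y)$ on $B(y,\rho)$, extended by the identity. By a change of variables and Condition~\ref{lip},
\[
\int p_2(x)\,k(G(x))\,dx\le(1+\delta/\rho)^{-m}e^{a\delta}P_2 .
\]
The second is $G(x)=x-\delta u$, for which \eqref{far} gives
\[
\int p_2(x)\,k(G(x))\,dx=\int p_2(x+\delta u)\,k(x)\,dx=e^{-a\delta+o(1)}P_2 .
\]
The number $\Lambda$ is the average of $m\ln(1+\delta/\rho)-a\delta$ and $a\delta$, with weights $1/3$ and $2/3$. So one of the two maps satisfies
\begin{equation}\label{drop}
\int p_2(x)\,k(G(x))\,dx\le e^{-\Lambda+o(1)}P_2 .
\end{equation}

\paragraph{First item}
Let the implementation be exact, except that $\mathcal A'(D_2)=G(\mathcal A(D_2))$. By \eqref{drop}, the probabilities of $y$ on $D_1$ and $D_2$ have a ratio of at least $e^{\epsilon+\Lambda+o(1)}$. We let $t\to\infty$.

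\paragraph{Second item}
Now $k$ is the indicator of a cell $S$. Let $E$ be the event that $\mathcal A(D_2)\in S$ and $G(\mathcal A(D_2))\notin S$. We define $X'=G(X-\Delta u)+\Delta u$ on $E$, and $X'=X$ otherwise, so that $\|X'-X\|\le\delta$. Let $P_i'=P[f'(D_i)+X'\in S]$. Then $P_2'=P_2-P[E]$ and $P_1'\ge P_1-P[E]$. Moreover $P_2'\le e^{-\Lambda+o(1)}P_2$ by \eqref{drop}. If the implementation is $\epsilon'$-differentially private, it follows that
\[
(e^{\epsilon'}-1)\,e^{-\Lambda+o(1)}P_2\ge P_1'-P_2'\ge P_1-P_2=(e^{\epsilon+o(1)}-1)P_2 .
\]
Dividing by $P_2$ and letting $t\to\infty$ gives $\epsilon'\ge\ln(1+(e^\epsilon-1)e^\Lambda)$. This is a convex function of $\Lambda$, with value $\epsilon$ and derivative $1-e^{-\epsilon}$ at $\Lambda=0$. Hence $\epsilon'\ge\epsilon+(1-e^{-\epsilon})\Lambda$. \qed

\end{document}
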